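# Capacity Expansion on Networks of Fixed Shape - Complexity and Extended Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the capacity expansion problem of Bienstock and Günlük, without flow costs and with fixed modularities, on the subdivisions of a fixed graph $H$. We determine its complexity for every connected $H$. With symmetric traffic, the problem is polynomially solvable if each block of $H$ is an edge or a union of parallel paths between two nodes, and it is strongly NP-hard otherwise. With arbitrary traffic, it is polynomially solvable if $H$ is a tree, and strongly NP-hard otherwise. In particular, rings are easy for symmetric traffic and hard for arbitrary traffic.

The same conditions determine, with no complexity assumption, whether the capacity polyhedron has an extended formulation of size polynomial in the number of nodes and the total traffic.

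## 1 Introduction and Formulation.

This paper concerns the way in which the shape of a network affects the difficulty of installing capacity on it. We use the capacity expansion problem (CEP) of Bienstock and Günlük [10]. The data are a connected graph $G=(V,E)$, rational existing capacities $C_e\ge0$, and a rational demand $t_{vw}\ge 0$ for each ordered pair of nodes. Capacity is bought in unit-batches and in $\lambda$-batches, where $\lambda$ is a positive integer, and traffic may be split among paths.

Let $U$ be the set of vectors $u\in R^E$ for which the traffic can be routed with at most $u_e$ units in each direction of each edge $e$, and let

$$\mathcal P=\operatorname{conv}\{(x,y)\in Z_+^E\times Z_+^E:\ C+x+\lambda y\in U\}.$$

This is the projection of the polyhedron of [10] on the capacity variables. Throughout, CEP means minimizing $ax+by$ over $\mathcal P$ for given $a,b\geq 0$, so there are no flow costs. The traffic is *symmetric* if $t_{vw}=t_{wv}$ for all $v,w$.

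Two features of [10] suggest our question. On the sparse test network used there, the algorithm remained fast under all the changes made to the data. And on a triangle with one modularity, the polyhedron has a short description, in which directed traffic only alters the right-hand sides [10, Lemma 4.5]. A triangle is the shortest ring, and a sparse network typically consists of a few junctions joined by chains of nodes. So we fix a graph $H$, the shape, and let $G$ be any subdivision of $H$. *Which shapes make CEP easy for all data, and does the direction of the traffic matter?*

**Definition 1.1** *A **bundle** is a union of $k\ge2$ internally disjoint paths with the same two ends, called its hubs. A connected graph is **good for symmetric traffic** if each of its blocks is an edge or a bundle. It is **good for arbitrary traffic** if it is a tree.*

Let $T=\lceil\sum_{v,w}t_{vw}\rceil$. The size of an extended formulation is its number of inequalities.

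**Theorem 1.2** *Fix a connected graph $H$, and consider CEP without flow costs on the subdivisions of $H$, with either symmetric or arbitrary traffic.*

*(i) If $H$ is good for that kind of traffic, then CEP can be solved in time polynomial in the input size and $\lambda$, and $\mathcal P$ has an extended formulation of size polynomial in $|V|$ and $T$. The polynomials depend on $H$.*

*(ii) Otherwise, for every fixed $\lambda$, minimizing $x(E)+\lambda y(E)$ over $\mathcal P$ is strongly NP-hard, even when $C=0$ and $T=O(|V|)$. For an infinite family of such instances, every extended formulation of $\mathcal P$ has size $2^{\Omega(|V|^{1/12})}$.*

Thus, with symmetric traffic, rings and subdivisions of $K_{2,k}$ for fixed $k$ are easy. The only obstruction is the multigraph $H_0$ obtained from a triangle by doubling two edges. With arbitrary traffic, even the best right-hand side of the total capacity inequality, which [10] gives in closed form for a triangle, is NP-hard to compute for a ring.

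Earlier exact results mostly restrict the number of nodes or commodities. Magnanti and Mirchandani [18] treat one commodity, and Magnanti, Mirchandani and Vachani [19] describe the undirected three-node polyhedron. Agarwal [1] and Hamid and Agarwal [15] obtain facets from partitions into three or four classes; see [3] for a survey. Avella, Mattia and Sassano [5] describe the one-modularity polyhedron of a general graph by tight metric inequalities, whose right-hand sides are themselves optimal values of loading problems.

Atamtürk and Günlük [4] show that the undirected capacity model has the same capacity polyhedra as the symmetric case of CEP. They also remark, using the triangle, that arbitrary traffic appears to be more complicated. Theorem 1.2 therefore classifies the undirected model as well, and it gives a superpolynomial separation between the two models. Work on ring loading, such as [23] and [25], concerns routing with given or uniform capacities, not the purchase of integer capacities edge by edge. We know of no earlier determination of the complexity of CEP on rings, for either kind of traffic.

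We close this section with some notation. We write $\chi^F$ for the incidence vector of an edge or edge set $F$, $z(F)$ for $\sum_{e\in F}z_e$, and $(\alpha)^+$ for $\max\{0,\alpha\}$. Each edge consists of two opposite *arcs*, and $d_\ell$ denotes distance under lengths $\ell$. By the metric criterion [16], [22], arc capacities $u$ carry the traffic if and only if

$$\ell u\ \ge\ \sum_{v,w}t_{vw}\,d_\ell(v,w)\qquad\text{for all arc lengths }\ell\ge0. \tag{1}$$

For symmetric traffic, a routing can be averaged with its reverse. So it suffices to route $t_{vw}$ once for each unordered pair and to bound the total flow on each edge $e$ by $u_e$. In that case we define, for edge lengths $\ell\in R^E_+$,

$$D(\ell)=\sum_{\{v,w\}}t_{vw}\,d_\ell(v,w),\qquad \Phi_u(\ell)=\ell u-D(\ell).$$

Then $u\in U$ if and only if $\Phi_u(\ell)\ge0$ for all $\ell\geq 0$. The function $\Phi_u$ is subadditive and positively homogeneous.

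## 2 Belt Inequalities.

In this section the traffic is symmetric, and $G$ is a bundle with hubs $s,s'$ and paths $P_1,\dots,P_k$. Edges and nodes of a path are ordered from $s$ to $s'$. We first describe $U$, and then show that its minimal points lie on faces with a simple structure.

**Definition 2.1** *A **pair** on $P_i$ is a vector $\chi^e+\chi^f$ with $e,f\in P_i$, possibly $e=f$. A **belt** is a sum of $k$ pairs, one on each path. Pairs and belts $g$, and their inequalities $gu\ge D(g)$, are called **elementary**.*

Pairs give cut inequalities and nonnegativity. Belts give metrics of type $K_{2,k}$, which are familiar in multiflow theory (see [17] for $k=3$).

**Example 2.2** *In $K_{2,3}$, place a unit demand between the hubs and between each two of the other nodes. As is well known, unit capacities satisfy every cut inequality but do not carry the traffic. The belt $\chi^E$ gives $u(E)\ge8$.*

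Every $\ell\ge0$ can be split into elementary vectors as follows. Let $h_i=\ell(P_i)/2$ and $h=\min_ih_i$. Lay $P_i$ on the interval $[-h_i,h_i]$, with $s$ on the left and each edge occupying an interval of its own length. A point that is not the position of a node selects an edge. Ignoring finitely many values of $\rho$,

- for $0<\rho<h$, the points $-\rho$ and $\rho$ on all the paths select a belt;
- for $h<\rho<h_i$, the points $\rho-h-h_i$ and $\rho$ on $P_i$ select a pair.

We call these vectors the *pieces* of $\ell$, and let $\mu_g>0$ be the measure of the set of $\rho$ selecting the piece $g$. Almost every point of every path is used exactly once, so $\ell=\sum_g\mu_g\,g$.

**Lemma 2.3** *For all $u$ and all $\ell\ge 0$, we have $\Phi_u(\ell)=\sum_g\mu_g\Phi_u(g)$. Consequently, the elementary inequalities describe $U$.*

Proof. Fix nodes $v,w$ and let $S=\sum_g\mu_gd_g(v,w)$. We show that $d_\ell(v,w)=S$. Every path from $v$ to $w$ has $\ell$-length at least $S$, so it suffices to exhibit a walk of length $S$.

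Suppose that $v$ and $w$ lie on a common path $P_i$, at positions $p\le q$. For a belt, $d_g(v,w)$ is the number of its points on $P_i$ between $p$ and $q$. The same holds for a pair on $P_i$, except that the distance is zero when both points lie there. Other pairs contribute nothing. Hence

$$S=q-p-2(q-p-h-h_i)^+=\min\{q-p,\ 2h_i+2h-(q-p)\}.$$

The first term is the length of the direct path. The second is the length of the walk from $v$ to $s$, along a shortest $P_j$ to $s'$, and back to $w$.

Otherwise, $v$ lies at position $p$ on $P_i$ and $w$ at position $q$ on $P_j$, with $i\ne j$. Let $\bar p,\bar q$ be the points of $[-h,h]$ nearest to $p,q$. The belt with parameter $\rho$ gives distance 1 if exactly one of $p,q$ lies in $(-\rho,\rho)$, distance 0 if both lie outside on the same side, and distance 2 otherwise. Integrating, the belts contribute $2h-|\bar p+\bar q|$. A pair on $P_i$ contributes exactly when its two points enclose $p$, and similarly on $P_j$. By symmetry assume $\bar p+\bar q\ge0$. Then

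$$S=\big(h_i-\max\{h,|p|\}+h-\bar p\big)+\big(h_j-\max\{h,|q|\}+h-\bar q\big).$$

The first bracket equals $h_i-p$ if $p\ge-h$, and $h_i+p+2h$ if $p<-h$. In either case it is the length of a walk from $v$ to $s'$. The second bracket is likewise the length of a walk from $w$ to $s'$. ∎

The next definition records where the two kinds of pieces lie.

**Definition 2.4** *A **frame** specifies four subpaths $Q_i^1,\dots,Q_i^4$ of each $P_i$, regarded as edge sets, with these properties:*

- *they cover $P_i$, and for $r<r'$ no edge of $Q_i^r$ comes after an edge of $Q_i^{r'}$;*
- *$Q_i^2$ and $Q_i^3$ are nonempty;*
- *$Q_i^1$ and $Q_i^4$ are both empty or both nonempty, and they are empty for at least one $i$.*

Different subpaths may share an end edge. There are $|E|^{O(k)}$ frames.

Given a frame, view $Q_i^3$ as a chain ordered from $s'$ to $s$, and the other subpaths as chains ordered from $s$ to $s'$. The *lattices* of the frame are $\prod_i(Q_i^2\times Q_i^3)$ and the nonempty products $Q_i^1\times Q_i^4$. The elements of the first lattice give belts, and those of the others give pairs. We call these vectors *framed*.

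The least and greatest elements of the lattices are the *corners*. Let $J$ be the set of edges occurring in corners, that is, the end edges of the subpaths. Then $|J|\le8k$, and each edge outside $J$ belongs to exactly one chain.

**Lemma 2.5** *(i) For every $u\in U$ there are a frame and a point $\bar u\in U$, $\bar u\le u$, that satisfies the inequalities of all corners with equality.*

*(ii) Given a frame, suppose that $\bar u\in R^E$ satisfies the inequalities of all corners with equality, and satisfies every elementary inequality that is framed or supported in $J$. Then $\bar u\in U$.*

*(iii) The function $D$ is supermodular on each lattice of a frame.*

Proof. (i) Let $\bar u\le u$ be a minimal point of $U$. By Lemma 2.3, every edge occurs in an elementary inequality that is tight at $\bar u$. Let $\ell$ be the sum of the corresponding elementary vectors. All entries of $\ell$ are positive, and $\Phi_{\bar u}(\ell)=0$ by subadditivity. By Lemma 2.3 again, all pieces of $\ell$ are tight.

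Let $Q_i^1,\dots,Q_i^4$ consist of the edges of $P_i$ meeting $(-h_i,-h)$, $(-h,0)$, $(0,h)$ and $(h,h_i)$, respectively. This is a frame. Its corners are the pieces obtained when $\rho$ is near an end of its range.

(ii) Let $\ell^0$ be the sum, over all lattices, of the least and the greatest element, counted twice if they coincide. Under $\ell^0$ we have $h=2$, and $h_i$ is 2 or 4 according as $Q_i^1$ is empty or not. The subpaths $Q_i^1,\dots,Q_i^4$, when nonempty, contain the intervals $[-4,-2]$, $[-2,0]$, $[0,2]$, $[2,4]$. Every edge outside $J$ has length zero and sits at one of the positions $\pm1,\pm3$.

Let $\ell\ge0$. Choose $\varepsilon>0$ so small that passing from $\ell^0$ to $\ell^0+\varepsilon\ell$ changes all node positions, and hence $h$ and all $h_i$, by less than $0.1$. Consider a piece of $\ell^0+\varepsilon\ell$ that is not supported in $J$. One of its points is within $0.1$ of $\pm1$ or $\pm3$.

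If the piece is a belt, then $|\rho-1|<0.1$, so it is framed. If it is a pair on $P_i$, then one point is within $0.1$ of $\pm 3$, so $Q^1_i\neq\emptyset$ and the two points differ by $h+h_i\in(5.8,6.2)$. They are therefore within $0.3$ of $-3$ and $3$, and the pair is framed.

Thus $\bar u$ satisfies the inequality of every piece. Since $\Phi_{\bar u}(\ell^0)\le 0$ by subadditivity, Lemma 2.3 gives

$$0\le\Phi_{\bar u}(\ell^0+\varepsilon\ell)\le\Phi_{\bar u}(\ell^0)+\varepsilon\Phi_{\bar u}(\ell)\le\varepsilon\Phi_{\bar u}(\ell).$$

(iii) Suppose that the framed vector $g$ selects $e$ and then $f$ on $P_i$. For a node $v$ of $P_i$, let $\sigma_v\in\{0,1\}$ indicate that $v$ comes before $e$, and let $\tau_v$ indicate that $v$ comes after $f$.

On the lattice of belts, each $\sigma_v$ and each $\tau_v$ is a nondecreasing function of one coordinate. If $v$ precedes $w$ on a common path, then $d_g(v,w)=\sigma_v-\sigma_w+\tau_w-\tau_v$. If $v$ and $w$ lie on no common path, then

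$$d_g(v,w)=2-\sigma_v-\tau_v-\sigma_w-\tau_w+2\sigma_v\tau_w+2\tau_v\sigma_w .$$

Both expressions are supermodular.

On $Q_i^1\times Q_i^4$, $\sigma_v$ is nondecreasing and $\tau_v$ is nonincreasing. If $v$ precedes $w$ on $P_i$, the distance is $\sigma_v-\sigma_w+\tau_w-\tau_v-2\sigma_v\tau_w$. If only $v$ is on $P_i$, it is $1-\sigma_v-\tau_v$. If neither node is on $P_i$, it is zero. These are supermodular too. ∎

## 3 Optimizing over a Bundle.

Rounding the right-hand sides of the elementary inequalities may destroy supermodularity. We therefore keep them as they are, and certify a discrete capacity vector by a fractional vector below it. The main point is that the entries of the certificate can be drawn from a short list.

Suppose that each coordinate $e$ has a finite list $L_e$ of rational values. A *diagram* for a set $X\subseteq\prod_eL_e$ is an acyclic digraph with a source and a sink, in which each arc assigns a value to at most one coordinate. Every source-sink path must assign each coordinate exactly once, and the vectors so obtained must be precisely those of $X$. Joining diagrams in parallel gives a union of sets, and joining them in series gives a Cartesian product.

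The chain of tight constraints in the next proof is the usual north-west corner structure of Monge arrays [8].

**Lemma 3.1** *Fix $m$. Given disjoint nonempty finite chains $I_1,\dots,I_m$, a list $L_e$ for each of their elements, and the table of a rational supermodular function $\beta$ on $\Omega=\prod_jI_j$, one can construct in polynomial time a diagram for*

$$X=\Big\{u\in\prod_eL_e:\ \sum_{j=1}^m u_{c_j}\ge\beta(c)\ \text{ for all }c\in\Omega\Big\}.$$

Proof. Let $\Lambda_0$ be the union of the lists. Obtain $\Lambda_j$ from $\Lambda_{j-1}$ by adding every number of the form $\beta(c)$ minus a sum of $m-1$ members of $\Lambda_{j-1}$, repetitions allowed. As $m$ is fixed, $\Lambda=\Lambda_m$ is computable in polynomial time.

For a real vector $\bar u$, the slack $\phi(c)=\sum_j\bar u_{c_j}-\beta(c)$ is submodular. A *certificate* is a vector $\bar u$ with entries in $\Lambda$, together with a chain $c^0<\dots<c^r$ from the least to the greatest element of $\Omega$, such that for every $q$:

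(a) $\phi(c^q)=0$;

(b) from $c^{q-1}$ to $c^q$, each coordinate advances by at most one place;

(c) $\phi(c)\ge0$ whenever $c^{q-1}\le c\le c^q$.

We claim that $u\in\prod_e L_e$ lies in $X$ if and only if $u\ge\bar u$ for some certificate.

Given a certificate and any $c\in\Omega$, submodularity gives

$$\phi(c\wedge c^q)+\phi(c^{q-1})\ \ge\ \phi(c\wedge c^{q-1})+\phi\big((c\wedge c^q)\vee c^{q-1}\big).$$

By (a) and (c), $\phi(c\wedge c^q)$ is nondecreasing in $q$. Hence $\phi(c)\ge\phi(c^0)=0$, which proves one direction.

Conversely, let $u\in X$. For $j=1,\dots,m$ in turn, lower all the variables of $I_j$ as far as the inequalities permit. They can be lowered independently, since each inequality contains just one of them. After round $j$ all values lie in $\Lambda_j$. An inequality that becomes tight stays tight, so at the final vector $\bar u$ every element occurs in some zero of $\phi$.

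The zeros of a nonnegative submodular function are closed under $\wedge$ and $\vee$. They therefore include the least and greatest elements of $\Omega$. Take a maximal chain of zeros. If $c_j^{q-1}<e<c_j^q$ for some $e\in I_j$, choose a zero $c$ with $c_j=e$. Then $(c\vee c^{q-1})\wedge c^q$ is a zero strictly between $c^{q-1}$ and $c^q$, a contradiction. So (b) holds, and the claim follows.

Now take as states the tuples $c$, together with values in $\Lambda$ for their $m$ elements, that satisfy (a). Allow a transition between two states if their tuples increase as in (b), their values agree on common elements, and (c) holds. Condition (c) involves only values stored in these two states. Join the source to the states of the least tuple, and the states of the greatest tuple to the sink. The source-sink paths are exactly the certificates. Finally, wherever an element $e$ first appears, insert parallel arcs assigning to $u_e$ the members of $L_e$ that are at least $\bar u_e$. ∎

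**Theorem 3.2** *Fix $k$. Given a bundle of $k$ paths with symmetric traffic, and a finite list $L_e$ for each edge, one can construct a diagram for $U\cap\prod_eL_e$ in polynomial time.*

Proof. For a frame $F$ and $\theta\in R^J$, let $X(F,\theta)$ be the set of $u\in\prod_e L_e$ such that $u_J\ge\theta$ and $(\theta,u_{E\setminus J})$ satisfies the hypotheses of Lemma 2.5(ii). Then $X(F,\theta)\subseteq U$.

The corner equations and the inequalities supported in $J$ involve only $\theta$. If they fail, $X(F,\theta)$ is empty. If they hold, it is a Cartesian product with one factor for each edge of $J$ and one for each lattice. By Lemma 2.5(iii), Lemma 3.1 applies to each lattice, with $m=2$ or $m=2k$. Here each occurrence of an edge $e\in J$ in a chain is treated as a separate dummy coordinate with list $\{\theta_e\}$. So we can construct a diagram for $X(F,\theta)$.

It remains to show that polynomially many $\theta$ suffice. Let $u\in U\cap\prod_e L_e$, and take $F$ and $\bar u$ from Lemma 2.5(i). Consider

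$$\{\theta\in R^J:\ \theta\le u_J,\quad(\theta,u_{E\setminus J})\in U,\quad\text{all corners are tight}\}.$$

This is a polytope, and it contains $\bar u_J$. Every vertex $\theta$ of it has $u\in X(F,\theta)$. By Lemma 2.3, a vertex solves a nonsingular system of $|J|\le8k$ equations with coefficients in $\{0,1,2\}$. Each right-hand side is a list value, or is $D(g)$ minus a sum of at most $2k$ list values, for some elementary $g$. There are polynomially many such systems, and they can be enumerated without knowing $u$. We join the resulting diagrams in parallel. ∎

To handle large demands, we show that short lists are enough. The exchange step below follows Cook, Gerards, Schrijver and Tardos [12].

**Lemma 3.3** *Fix $k$, and let $(x^*,y^*)$ be optimal for the LP-relaxation of CEP on a bundle of $k$ paths with symmetric traffic. Then some optimal integer solution differs from $(x^*,y^*)$ by at most $\lambda|V|^{O(k)}$ in each coordinate.*

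Proof. Let $(x,y)$ be an optimal integer solution nearest to $(x^*,y^*)$ in the 1-norm. Fix routings on simple paths for both, with unused capacities $q$ and $q^*$. Split the demands into parts $\gamma_r>0$, so that part $r$ uses a path $R_r$ in the first routing and a path $R_r^*$ in the second. Two nodes are joined by at most $2k$ paths, so $O(k^2|V|^2)$ parts suffice. We have

$$(x-x^*)+\lambda(y-y^*)-(q-q^*)+\sum_r\gamma_r(\chi^{R_r^*}-\chi^{R_r})=0.$$

Thus $z=(x-x^*,\lambda(y-y^*),q-q^*,2\gamma)$ lies in the kernel of a matrix $A$ whose columns are $\pm\chi^e$ and $(\chi^{R_r^*}-\chi^{R_r})/2$. Let $n$ be the number of columns.

We bound the *circuits* of $A$, that is, its nonzero kernel vectors of minimal support. Keep the row of the first edge of each path. Replace the other rows by the differences of the two rows meeting at each node other than a hub. This preserves the kernel. The difference rows form a $\{0,\pm1\}$ matrix $A'$ with at most two nonzeros in each column, since a path contributes only at its ends. The circuits of such a matrix can be scaled to have entries in $\{0,\pm1,\pm2\}$ (see [2]).

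On the support of a circuit of $A$, the kernel of $A'$ has dimension at most $k+1$, and it has a basis of these scaled circuits. The coefficients of our circuit in that basis span the kernel of a matrix obtained from the $k$ remaining rows. After doubling, that matrix is integral, with entries at most $4n$ in absolute value. By Cramer's rule, every circuit of $A$ can be scaled to an integer vector with entries at most $\Delta=2(k+1)!\,(4n)^k$ in absolute value.

Write $z$ as a positive combination of at most $n$ such circuits, each conforming to $z$ in sign. Suppose that some coordinate of $(x-x^*,y-y^*)$ exceeds $n\lambda\Delta$ in absolute value. Then some circuit $g$ that is nonzero in this coordinate has coefficient greater than $\lambda$. So $\lambda g$ lies coordinatewise between $0$ and $z$, and its first two blocks have the form $(\xi,\lambda\eta)$ with $(\xi,\eta)\ne0$ integral.

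Both $(x-\xi,y-\eta)$ and $(x^*+\xi,y^*+\eta)$ are feasible for the relaxation. Indeed, the capacity variables and unused capacities remain between their two original values, and at most $\gamma_r$ units are moved between $R_r$ and $R_r^*$. Optimality of $(x^*,y^*)$ gives $a\xi+b\eta\ge0$. Hence $(x-\xi,y-\eta)$ is a nearer optimal integer solution, a contradiction. ∎

Proof of Theorem 1.2(i). All simple paths serving a given demand pass through the same blocks, entering and leaving each at the same nodes. So $\mathcal P$ is a product over the blocks of $G$, and symmetric traffic induces symmetric traffic in each block. A block that is an edge gives a single constraint $x_e+\lambda y_e\ge r$, for which both assertions are immediate. This settles trees. Every other block is a bundle with at most $|E(H)|$ paths.

On a bundle, restrict each $(x_e,y_e)$ to a box, and let $L_e$ be the resulting set of values $C_e+x_e+\lambda y_e$. In the diagram of Theorem 3.2, replace each arc that assigns a value by parallel arcs, one for each $(x_e,y_e)$ giving that value. With the boxes from Lemma 3.3, a shortest path computation solves CEP.

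With the boxes $\{0,\dots,T\}^2$, the unit flow polytope of the diagram projects onto the convex hull of the feasible points in those boxes, as in [20]. No edge ever needs capacity above $T$, so adding the nonnegative orthant gives $\mathcal P$. ∎

The degrees of these polynomials are large. For a ring with one modularity there is a much simpler method, based on a device used for cliques in unit disk graphs [11].

**Proposition 3.4** *On a ring with $n$ edges, symmetric traffic and unit-batches only, CEP can be solved by at most $3(n-1)$ linear programs, each with at most $n$ variables and $O(n^2)$ constraints.*

Proof. Number the edges $0,\dots,n-1$ in cyclic order, and let $\phi_{ef}=\Phi_{C+x}(\chi^e+\chi^f)$. Cut inequalities suffice on a ring [21], so $x\in Z_+^E$ is feasible exactly when $\phi_{ef}\ge0$ for all $e\ne f$.

For each $r\ne0$, consider the vectors $x$ with $\phi_{0r}\le\phi_{0f}$ for all $f\ne0$. Every $x$ is of this kind for some $r$. For $0<e<f<r$, submodularity of the demand across cuts gives $\phi_{ef}+\phi_{0r}\ge\phi_{0f}+\phi_{er}$, and so $\phi_{ef}\ge\phi_{er}$. Similarly, $\phi_{ef}\ge\phi_{rf}$ for $r<e<f$. Hence we need only the cut inequalities involving $r$ and those with $0<e<r<f$, together with $x\geq 0$ and the assumed lower bounds on $x_f-x_r$.

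Round up all right-hand sides. Once $x_r$ is fixed at an integer, the system is totally unimodular. Its LP value is a convex function of $x_r$. It therefore suffices to solve the linear program with $x_r$ free, and then with $x_r$ fixed at the floor and at the ceiling of the value found. ∎

## 4 Hard Networks.

In a bundle, each elementary inequality involves at most $2k$ edges. On the remaining shapes, load can be handed from edge to edge along arbitrarily long sequences. We use this to embed a path problem on a grid.

Consider a grid with $m$ rows and $N$ columns. Each cell has a weight $z_{j,i}$. There is a toll $\omega_{j,i}\in\{0,1\}$ for moving between columns $i$ and $i+1$ after row $j<m$. A *descent* $\pi=(i_1,\dots,i_m)$ chooses a column in each row. It *crosses* $(j,i)$ if $\min\{i_j,i_{j+1}\}\le i<\max\{i_j,i_{j+1}\}$. Its weight is $\sum_jz_{j,i_j}$ plus the tolls it crosses.

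We call $z$ *safe* if every descent has nonnegative weight. All our weights will satisfy

$$\nu_1+\dots+\nu_m\le1,\qquad\text{where }\nu_j=\max_i(-z_{j,i})^+. \tag{2}$$

The following gadget adapts the approach of Fluschnik, Hermelin, Nichterlein and Niedermeier [13] to length-bounded cuts in planar graphs.

**Lemma 4.1** *Let $\Gamma$ be a planar graph with $n$ nodes and maximum degree at most three, and let $K\in\{0,\dots,n\}$. One can construct in polynomial time a grid with $m=4n$ and $N=2n+1$, weights $c$ in $[-1,1]$ that are multiples of $1/(2n)$ and satisfy (2), and two cells (gates) for each node of $\Gamma$, with the following properties. For every nonnegative integer vector $\xi$ supported on the gates:*

*(i) if $c+\xi$ is safe, then $\xi$ has at least $2K$ nonzero entries;*

*(ii) if $\xi$ has exactly $2K$ nonzero entries, then $c+\xi$ is safe if and only if these entries are the gates of a vertex cover of size $K$.*

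Proof. A planar graph of maximum degree at most four has a two-page book embedding, computable in polynomial time [9]. Thus we may number the nodes $1,\dots,n$ and give each edge a sign $\epsilon=\pm1$, so that no two edges $vw,v'w'$ of the same sign have $v<v'<w<w'$.

Label the columns $-n,\dots,n$. The following cells are *open*, and all other cells have weight 1.

- All cells of the *central* columns $-1,0,1$ are open. Those in row 1 have weight $-K/(2n)$. Each cell $(4v-2,0)$ has weight $1/(2n)$. The rest have weight 0. The gates of $v$ are $(4v-2,\pm1)$.
- For an edge $vw$ of sign $\epsilon$ with $v<w$, the cells of column $\epsilon(1+w-v)$ in rows $4v-1,\dots,4w-3$ are open. They form the *bypass* of $vw$. The first has weight $-1/(2n)$, and the rest have weight 0.

Moves among the central columns are free after each row $4v$. For each edge $vw$ as above, moves between columns $\epsilon$ and $\epsilon(1+w-v)$ are free after rows $4v-2$ and $4w-3$. All other tolls are 1. Since $K+n\le2n$, (2) holds.

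If $v'w'$ is an edge and $v'<v<w'$, then every edge of the same sign at $v$ spans a shorter interval than $v'w'$. So the bypass of $v'w'$ lies beyond the reach of the free moves after rows $4v-3$ and $4v-2$. For the same reason, distinct bypasses are disjoint. Consequently, a descent that uses only open cells and free moves can leave the central columns in just one way. It passes a gate of some $v$, follows the entire bypass of an edge $vw$, and then passes a gate of $w$.

Let $S$ be the set of nodes with $\xi>0$ on both gates. Consider a descent that stays in one central column during each group of rows $4v-3,\dots,4v$. It uses column 0 if $v\in S$, and a gate with $\xi=0$ otherwise. Its weight is $(|S|-K)/(2n)$. So safety implies $|S|\ge K$, which proves (i). It also shows that in (ii) we may assume that $|S|=K$ and that $\xi$ vanishes outside the gates of $S$.

If an edge $vw$ misses $S$, divert this descent through the bypass of $vw$. Its weight becomes negative.

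Suppose instead that $S$ is a vertex cover. By (2), a descent has nonnegative weight if it pays a toll, visits a cell that is not open, or visits a gate of $S$. Any other descent uses no bypass, and so visits $(4v-2,0)$ for every $v\in S$. Its weight is nonnegative as well. ∎

We next turn rows of the grid into paths of a network. Columns are again numbered $1,\dots,N$.

**Definition 4.2** *A **relay** is a graph with edge-disjoint paths $W_1,\dots,W_m$, called tracks, and nonnegative lengths on the arcs outside the tracks. Track $W_j$ has nodes $v_{j,0},\dots,v_{j,N}$. For a descent $\pi$, let $\ell^\pi$ extend the given lengths by putting 1 on both arcs of the $i_j$-th edge of each $W_j$, and 0 on the other track arcs.*

*For each $j<m$ there must be an oriented cycle $Z_j$ that traverses both $W_j$ and $W_{j+1}$ in increasing order, such that under every $\ell^\pi$:*

*(a) the forward path on $Z_j$ from $v_{j,N}$ to $v_{j+1,0}$ has the same length as the backward path from $v_{j,0}$ to $v_{j+1,N}$;*

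*(b) from any node of $Z_j$ to any other, one of the two paths along $Z_j$ is a shortest path.*

Put $\omega_{j,0}=\omega_{j,N}=1$. The *one-way traffic* of a relay sends $2\omega_{j,i}$ from $v_{j,i}$ to $v_{j+1,i}$, for $j<m$ and $0\le i\le N$. If opposite arcs have equal lengths, we may instead use the *two-way traffic*, which sends $\omega_{j,i}$ in each direction.

In either case, let $u^0$ be the vector of arc loads when half of each demand goes each way around its cycle $Z_j$. Obtain $u^z$ from $u^0$ by adding $z_{j,i}$ to both arcs of the $i$-th edge of $W_j$.

**Lemma 4.3** *If $z$ satisfies (2), then $u^z\ge0$, and $u^z$ carries the traffic if and only if $z$ is safe.*

Proof. The demands with $i=0$ and $i=N$ put load at least 1 on every track arc. So $u^z\ge0$ by (2).

Fix a descent $\pi$, and let $\alpha_j$ be the common length in (a). The two routes of demand $(j,i)$ have lengths $\alpha_j$ and $\alpha_j+2$ if $\pi$ crosses $(j,i)$. Otherwise both have length $\alpha_j+1$. By (b),

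$$\sum_{v,w}t_{vw}\,d_{\ell^\pi}(v,w)=\ell^\pi u^0-2\sum_{(j,i)\text{ crossed}}\omega_{j,i}.$$

Also $\ell^\pi u^z=\ell^\pi u^0+2\sum_jz_{j,i_j}$. So inequality (1) for $\ell^\pi$ says that $\pi$ has nonnegative weight. This proves necessity.

Now let $z$ be safe. For $0<j<m$, let $\psi_{j,i}$ be the least weight of a partial descent through rows $1,\dots,j$ followed by a move to column $i$. Put $\psi_{0,i}=\psi_{m,i}=0$. Then $\psi_{j,i}\le\psi_{j-1,i}+z_{j,i}$, where the case $j=m$ uses safety, and $|\psi_{j,i+1}-\psi_{j,i}|\le\omega_{j,i}$. Define

$$p_{j,i}=\min\{\psi_{j,i},\ \nu_{j+1}+\dots+\nu_m\}\quad(1\le i\le N),\qquad p_{j,0}=p_{j,N+1}=0.$$

Both inequalities remain true for $p$. Moreover $p_{0,i}=p_{m,i}=0$, and $|p_{j,i}|\le1$ by (2). Hence $\delta_{j,i}=p_{j,i+1}-p_{j,i}$ satisfies $|\delta_{j,i}|\le\omega_{j,i}$ for $0\le i\le N$.

For one-way traffic, send $\omega_{j,i}+\delta_{j,i}$ units of demand $(j,i)$ forward around $Z_j$, and $\omega_{j,i}-\delta_{j,i}$ backward. For fixed $j$ the changes telescope. They add $p_{j,i}$ to both arcs of the $i$-th edge of $W_j$, subtract $p_{j,i}$ from both arcs of the $i$-th edge of $W_{j+1}$, and cancel elsewhere. The total change on each arc of the $i$-th edge of $W_j$ is thus $p_{j,i}-p_{j-1,i}\le z_{j,i}$, as required. For two-way traffic, average this routing with its reverse. ∎

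**Lemma 4.4** *For $m=4n$, there is a relay with $O(mN)$ edges on a ring. There is also one on a subdivision of $H_0$, in which opposite arcs have equal lengths.*

Proof. Under every $\ell^\pi$, each track has total length 1 in each direction.

For the ring, place $W_1,\dots,W_m$ clockwise, with one extra edge after each track. Give each extra edge length $m-2$ clockwise and 0 counterclockwise. Let every $Z_j$ be the ring. Both paths in (a) have length $m-2$, and (b) is clear.

For $H_0$, take nodes $o,s_1,s_2$, paths $P_1,P_2$ from $o$ to $s_1$, paths $P_3,P_4$ from $o$ to $s_2$, and an edge $s_1s_2$ of length 2. Each of the four paths has $L=2n$ sections of $N$ edges, numbered from $o$. For $q=0,\dots,n-1$, choose the tracks as follows.

| track | path | section | direction |
|---|---|---|---|
| $W_{4q+1}$ | $P_1$ | $2q+1$ | away from $o$ |
| $W_{4q+2}$ | $P_2$ | $L-2q$ | towards $o$ |
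| $W_{4q+3}$ | $P_3$ | $2q+2$ | away from $o$ |
| $W_{4q+4}$ | $P_4$ | $L-2q-1$ | towards $o$ |

Give every edge of the other sections length $1/N$. Let $Z_j$ consist of the two paths containing $W_j$ and $W_{j+1}$, together with $s_1s_2$ if it is needed to close the cycle.

If these two tracks are sections $r$ and $r'$, the connection between them through $o$ has length $r+r'-2$. When $Z_j$ omits $s_1s_2$, we have $r+r'=L+1$, and both connections have length $L-1$. When $Z_j$ contains $s_1s_2$, we have $r+r'=L+2$, and both have length $L$. This proves (a).

A path can leave $Z_j$ and return only by traveling between $o$ and one of $s_1,s_2$, which takes length at least $L$. The cycle $Z_j$ itself contains a path of length $L$ with the same ends. This proves (b). ∎

**Lemma 4.5** *If some block of $H$ is neither an edge nor a bundle, then $H_0$ is a minor of $H$.*

Proof. The block is 2-connected and is not a cycle, so it contains a bundle with at least three paths. Take one, with hubs $s,s'$, to which no further path can be added. It is a proper subgraph of the block, so it has an ear, and the ends of the ear are not the two hubs.

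By symmetry, one end $v$ is interior to $P_1$, and the other end $w$ either follows $v$ on $P_1$ or is interior to $P_2$. Contract the subpath from $w$ to $s'$. Now $s'$ is joined to $v$ by the ear and by part of $P_1$, and to $s$ along $P_2$ and $P_3$. The rest of $P_1$ joins $s$ to $v$. ∎

Proof of Theorem 1.2(ii). Given $\Gamma$ and $K$, build the grid of Lemma 4.1. For arbitrary traffic, $H$ has a cycle, and we use the ring relay with one-way traffic. For symmetric traffic we use the relay on $H_0$ with two-way traffic, and Lemma 4.5. In both cases the relay is a minor of a subdivision $G'$ of $H$ with $O(n^2)$ edges. We call the track edges that correspond to gates *gate edges*.

Choose an integer $B=O(n^2)$ that exceeds the total relay traffic by at least 1. In $G'$, give the arcs of the relay the capacities $u^c$. Give contracted edges capacity $B$ and deleted edges capacity 0. Attach the demands of each relay node to one node of $G'$ representing it. All capacities lie in $[0,B]$, and a capacity of $B$ never restricts a routing. So routing in $G'$ is equivalent to routing in the relay, and this remains true if capacity is added to gate edges.

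We now construct the CEP instance.

1. Obtain $G$ by replacing each edge of $G'$ with a path of $2K+3$ edges, called a *string*. For a gate edge, one edge of the string inherits its arc capacities and remains a gate edge, and the others get capacity $B$. For any other edge, all edges of the string inherit its arc capacities.
2. Divide capacities and traffic by $3B$. This gives traffic $\hat t$ and arc capacities $\hat u$ with entries in $[0,1/3]$.
3. For every arc $(v,w)$, add the demand $1-\hat u_{vw}$ from $v$ to $w$. Call the resulting traffic $t$, and set $C=0$.

Then $|V|=O(n^3)$ and $T\le2|E|+1$. All numerators and denominators are polynomially bounded, and $t$ is symmetric in the two-way case.

Let $(x,y)$ be a feasible integer point, put $X=x+\lambda y$, and suppose $X(E)\le|E|+2K$. Any two edges $e,f$ of a string form a cut, and at least $4/3$ units of traffic must leave the nodes between them. So $X_e+X_f\ge2$. Each string therefore has total capacity at least $2K+3$, and at least $(2K+3)+(2K+1)$ if one of its edges has $X_e=0$. It follows that $X\ge\mathbf 1$.

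Now let $X\ge\mathbf 1$ be any integer vector with $X(E)\le|E|+2K$. We claim that $X$ carries $t$ if and only if $\hat u+X-\mathbf 1$ carries $\hat t$. In one direction, route each added demand on its own arc. For the other, let $\ell\ge0$ and put $\ell'_{vw}=d_\ell(v,w)$ on each arc. Then $\ell'\le\ell$, and $\ell'$ gives the same distances. Applying (1) to $X$, $t$ and $\ell'$, and cancelling the added demands, we get

$$\ell(\hat u+X-\mathbf 1)\ \ge\ \ell'(\hat u+X-\mathbf 1)\ \ge\ \sum_{v,w}\hat t_{vw}\,d_\ell(v,w).$$

This proves the claim.

No traffic of $\hat t$ starts or ends inside a string, and every string has an edge with $X_e=1$. So extra capacity is useful only on gate edges. Let $\xi$ be the restriction of $3B(X-\mathbf 1)$ to the gate edges. By Lemma 4.3, $X$ carries $t$ if and only if $c+\xi$ is safe. The entries of $X-\mathbf 1$ sum to at most $2K$. By Lemma 4.1, safety therefore holds if and only if $X-\mathbf 1$ is the incidence vector of the gate edges of a vertex cover of size $K$.

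We conclude that

$$x(E)+\lambda y(E)\ \ge\ |E|+2K \tag{3}$$

is valid for $\mathcal P$, and that equality is attained exactly when $\Gamma$ has a vertex cover of size $K$. Vertex cover is NP-complete on planar graphs of maximum degree three [14], so strong NP-hardness follows.

Moreover, the face of $\mathcal P$ on which $y=0$ and (3) is tight is affinely isomorphic to the convex hull of the vertex covers of size $K$. Suppose that for every $K=0,\dots,n$ the polyhedron $\mathcal P$ has an extended formulation of size at most $M$. Taking the convex hull of the union of these cover polytopes [7], and complementing, gives a formulation of size $O(nM)$ for the stable set polytope of $\Gamma$. Avis and Tiwary [6, Section 3.4] construct an infinite family of cubic planar graphs whose stable set polytopes require size $2^{\Omega(n^{1/4})}$. For each such graph, some $K$ therefore requires size $2^{\Omega(n^{1/4})}=2^{\Omega(|V|^{1/12})}$. ∎

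## 5 Extensions.

Theorem 3.2 makes no use of the batch structure. For a fixed shape that is good for symmetric traffic, it also gives a polynomial algorithm when each edge has an explicit menu of capacities with arbitrary prices. Menus of this kind appear in the model of Stoer and Dahl [24].

Several questions remain. Our algorithm does not handle flow costs, and its running time is polynomial in $\lambda$ rather than in $\log\lambda$. We do not know whether the size of the formulation in Theorem 1.2(i) can be made independent of $T$. Finally, the degrees of our polynomials grow quickly with the number of paths in a bundle, so apart from Proposition 3.4 the algorithms are not practical. It would be useful to have a method as simple as that one for three parallel paths.
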